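# Identifying and Estimating an Unknown Number of Binary Random Factors from One Cross Section

Claude

*Autonomous unpublished manuscript*

**Abstract**

An outcome $Y$ is the sum of a constant, a symmetric error of unknown distribution, and an unknown, possibly infinite, number of unobserved two valued factors, all mutually independent. Count symmetric factors and mirror image pairs as part of the error. We show that the distribution of $Y$ then identifies the number of factors, the effect and probability of each, and the error distribution, provided the sum of the factors has an everywhere finite moment generating function. Without this proviso identification can fail.

We then estimate a single factor, given bounds on the constant, the effects and their total variance, and a neighborhood that separates this factor from the others. For every symmetric error, the rate is $n^{-1/2}$ if the number of factors has a known bound, and $n^{-1/2+\eta}$ for every $\eta>0$ if it does not. With Laplace or logistic errors and no such bound, root n is attainable on one side of an explicit tail threshold and unattainable on the other. On the heavy tailed side, and for Student t errors, the local minimax rate is $n^{-1/2}\exp[\Theta(\log n/\log\log n)]$. We find the constant in the exponent when the factor's effect equals the upper bound on effects.

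JEL Codes: C14, C21

Keywords: Binary, Unobserved Regressors, Nonparametric Identification, Deconvolution, Minimax Rates, Analytic Continuation

## 1 Introduction

We ask how many unobserved binary regressors can be recovered from one cross section. Dong and Lewbel (2009, 2011) show that one can be, without instruments or proxies, if it is asymmetric and the regression error is symmetric. An outcome that responds to one unrecorded trait or treatment usually responds to others as well. Their effects end up in the error, which is then generally no longer symmetric.

Leaving covariates aside until Section 5, our model is

$$Y=h+\sum_j V_j+U,\qquad V_j=b_j(D_j-p_j). \tag{1}$$

The factor $V_j$ has effect $b_j>0$, and $D_j$ equals one with probability $p_j\in(0,1)$ and zero otherwise. The $D_j$ and $U$ are mutually independent, and $U$ is symmetric. Only $Y$ is observed. The number of factors is unknown and may be infinite. For example, $Y$ could be spending by households exposed to several unrecorded promotions, or a physical trait affected by many independent genes.

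We first show that everything in (1) is identified, apart from factors that are symmetric singly or in pairs and so cannot be told from noise. We assume that $\sum_jV_j$ has an everywhere finite moment generating function, but $U$ needs no moments and no density. Each factor leaves an arithmetic progression of complex zeros in that function, and the symmetry of $U$ lets us find these zeros.

We next consider local estimation of one factor, with effect $b$ and probability $p<1/2$, when the effects and their total variance are bounded. The other factors then form an infinite dimensional nuisance parameter. Deconvolution with unknown noise often gives logarithmic rates, but here the rate is nearly parametric for every symmetric $U$.

Whether it is exactly parametric depends on the tails of $U$. For Laplace or logistic errors with tails of order $e^{-\gamma|u|}$, root n is attainable if

$$\kappa=\frac12\left(\log\frac{1-p}{p}-\frac{\gamma b}{2}\right) \tag{2}$$

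is negative, and unattainable if it is positive. Student t errors correspond to $\gamma=0$. When $\kappa>0$ and no factor may have an effect larger than $b$, the local minimax rate is

$$n^{-1/2}\exp\left[(\kappa+o(1))\frac{\log n}{\log\log n}\right].$$

The loss comes from not knowing how many factors there are. It disappears if their number has a known bound, and it remains if the distribution of $U$ is known.

The one factor model is a location mixture of two symmetric distributions, also studied by Bordes, Mottelet and Vandekerkhove (2006) and Butucea and Vandekerkhove (2014). Hunter, Wang and Hettmansperger (2007) give identification conditions for two and three support points. Balabdaoui and Butucea (2014) allow any finite number when the error has a Pólya frequency density. In (1), $m$ factors produce up to $2^m$ support points, infinitely many can produce a continuous distribution, and the error is restricted only by symmetry. Delaigle and Hall (2016) remove symmetric noise by using the phase of the characteristic function, assuming that the signal has no symmetric component. Models with several latent binary variables are otherwise usually identified from several measurements, as in Gu (2022).

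Some of our tools come from other literatures.

- Zeros of entire characteristic functions are a classical means of decomposing distributions (Linnik and Ostrovskii 1977). Fefferman (1994) recovers a neural network from arithmetic progressions of complex poles, and our Theorem 1 uses the same idea.
- Analytic continuation is used to obtain rates of estimation by Polyanskiy, Suresh and Wu (2017) and by Gassiat, Le Corff and Lehéricy (2022).
- Diakonikolas, Kane and Stewart (2016) use nearby real rooted polynomials to show that the parameters of a sum of Bernoulli variables can be hard to estimate. Our lower bound is a construction of that kind.

Section 2 gives the identification results, Section 3 the estimators, and Section 4 the lower bound. Section 5 adds covariates. The proofs are in the appendices.

## 2 Identification

Let $V=\sum_jV_j$. For complex $s$, write $M(s)=E(e^{sV})$, and define $M_j$, $M_U$ and $M_Y$ likewise for $V_j$, $U$ and $Y$ wherever they exist.

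**ASSUMPTION A1:** Equation (1) holds with finitely or countably many factors. The $D_j$ and $U$ are mutually independent, and $U$ is symmetric about zero. Also $\sum_j\mathrm{Var}(V_j)<\infty$, and $M(s)$ is finite for every real $s$.

**ASSUMPTION A2:** There are no indices $j$ and $k$, equal or distinct, with $b_j=b_k$ and $p_j+p_k=1$.

The condition on $M$ holds if there are finitely many factors. It also holds if the effects are bounded and the variances are summable.

Assumption A2 excludes a factor with $p_j=1/2$, and a pair in which $V_k$ is distributed as $-V_j$. Such a factor or pair is symmetric and can be moved into $U$ without changing $Y$, so A2 is a normalization. It allows several factors to have the same distribution.

The function $M_j(s)=e^{-sb_jp_j}(1-p_j+p_je^{sb_j})$ has simple zeros at the points $\lambda_j+ik\pi/b_j$, $k$ odd, and no others, where

$$\lambda_j=\frac{1}{b_j}\log\frac{1-p_j}{p_j}.$$

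Call $z_j=\lambda_j+i\pi/b_j$ the *root* of factor $j$. The root determines the factor, since

$$b_j=\frac{\pi}{\operatorname{Im}z_j},\qquad p_j=\frac{1}{1+\exp(\pi\operatorname{Re}z_j/\operatorname{Im}z_j)}. \tag{3}$$

The root of $-V_j$ is $-\bar z_j$. Let $N(z)$ be the number of factors with root $z$.

**THEOREM 1:** Under Assumption A1, the distribution of $Y$ identifies $h$ and the function $N(z)-N(-\bar z)$. Under Assumptions A1 and A2, it identifies $h$, the number of factors, the pairs $(b_j,p_j)$ up to their order, and the distribution of $U$.

It would not be enough to assume that $M$ is finite on a bounded interval, however long. Fix $\lambda>0$ and $c\in[1,2)$, and for every integer $j$ take

$$b_j=c2^j,\qquad p_j=\frac{1}{1+e^{\lambda b_j}}.$$

These factors satisfy A2, and their variances are summable. The product of the characteristic functions of the $b_jD_j$ telescopes:

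$$\prod_{j=-K}^{K-1}\frac{1+e^{-(\lambda-it)b_j}}{1+e^{-\lambda b_j}}
=\frac{1-e^{-(\lambda-it)c2^{K}}}{1-e^{-(\lambda-it)c2^{-K}}}\cdot\frac{1-e^{-\lambda c2^{-K}}}{1-e^{-\lambda c2^{K}}}\longrightarrow\frac{\lambda}{\lambda-it}.$$

So $V$ is a centered exponential variable with rate $\lambda$ for every $c$, although different values of $c$ have no factor in common. This is the independence of the binary digits of an exponential variable (Marsaglia 1971), applied in different units of measurement.

Dong and Lewbel need only a few odd moments of $U$ to vanish. A version of this survives for any bounded number of factors.

**COROLLARY 1:** Suppose there are at most $m$ factors. Replace the symmetry of $U$ in Assumption A1 by the condition that its odd moments through order $2\cdot4^m-1$ exist and equal zero. If Assumption A2 holds, then $h$, the factors and the distribution of $U$ are identified.

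For $m=1$ the required order is seven. We do not claim that the order in Corollary 1 is the smallest possible.

## 3 Estimation

**ASSUMPTION B1:** $Y_1,\dots,Y_n$ are independent draws from a model satisfying A1. For known positive constants $H$, $B$ and $\sigma$, we have $|h|\le H$, $b_j\le B$ for all $j$, and $\sum_j\mathrm{Var}(V_j)\le\sigma^2$.

Factors carry no labels, so we specify the one to be estimated by a disc around its root. Fix $z_0=\lambda_0+i\pi/b_0$ with $\lambda_0>0$, and a radius $\rho$ with $0<3\rho<\min(\lambda_0,\pi/b_0)$. The case $\lambda_0<0$ is covered by changing the sign of $Y$.

**ASSUMPTION B2:** Counting multiplicity, $M(s)M(-s)$ has exactly one zero in the disc $|s-z_0|<3\rho$. This zero is the root $z$ of one of the factors, and $|z-z_0|\le\rho$.

A factor with $p_j<1/2$ satisfies B2 for $z_0=z_j$ and all small $\rho$, with one exception. The exception is that another factor has $|\lambda_k|=\lambda_j$ exactly, with $b_k/b_j$ an odd integer.

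Let $\mathcal P$ be the set of all choices of $h$ and factors that satisfy B1 and B2. The distribution of $U$ is held fixed, and is not known to our estimators. By (3), a rate for $z$ is a rate for the factor's effect and probability.

Write $A(s)=e^{sh}M(s)$. Since $M_Y=AM_U$ and $M_U$ is even,

$$M_Y(s)A(-s)-M_Y(-s)A(s)=0. \tag{4}$$

This extends the exponential moment conditions of Dong and Lewbel to many factors and complex arguments. For imaginary $s$ it requires no moments of $U$.

Let $\widehat M_Y(s)=n^{-1}\sum_{l=1}^n e^{sY_l}$. Given $a\ge0$ and $T>0$, define for any candidate function $A_*$

$$Q_n(A_*)=\int_{-T}^{T}\left|\widehat M_Y(a+it)A_*(-a-it)-\widehat M_Y(-a-it)A_*(a+it)\right|^2dt .$$

The estimator has three steps.

1. List the functions $A_*$ that arise from finitely many factors, with rational $h$, $b_j$ and $p_j$ obeying the bounds in B1. Let $\widehat A$ be the first whose value of $Q_n$ is within $1/n$ of the infimum over the list.

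2. Among the circles centered at $z_0$ with radius in $[3\rho/2,5\rho/2]$, choose one, $\Gamma$, on which the minimum of $|\widehat A(s)\widehat A(-s)|$ is largest.

3. Let $\widehat z$ be the sum of the zeros of $\widehat A(s)$ inside $\Gamma$, minus the sum of the zeros of $\widehat A(-s)$ inside $\Gamma$.

The fit in step 1 does not depend on the disc. The subtraction in step 3 cancels spurious fitted factors that nearly mirror each other. We use this estimator to establish rates, and make no claim about its computational cost. Put $\ell_n=\log n/\log\log n$.

**THEOREM 2:** Let Assumptions B1 and B2 hold. The following statements hold uniformly over $\mathcal P$.

(a) Suppose there are at most $m$ factors, and restrict the list in step 1 accordingly. With $a=0$ and $T=1$, we have $\widehat z-z=O_p(n^{-1/2})$.

(b) With no bound on the number of factors, $a=0$ and $T=(\log\log n)^2$, we have $\widehat z-z=O_p(n^{-1/2+\eta})$ for every $\eta>0$.

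(c) Suppose $0\le a<\lambda_0-3\rho$ and $E(e^{2a|U|})<\infty$. Suppose also that for some $c,\beta>0$, $|M_U(it)|\ge c\exp(-|t|^\beta)$ for all real $t$. With no bound on the number of factors, this $a$ and $T=(\log\log n)^2$, with probability tending to one

$$|\widehat z-z|\le n^{-1/2}\exp\left[\tfrac12B(\lambda_0+3\rho-a)\,\ell_n\right].$$

Parts (a) and (b) ask nothing of $U$ beyond symmetry.

If $U$ has thin enough tails, there is a much simpler estimator. The equation $M_Y(z)=0$ says that the factor's own $\lambda$ and $b$ satisfy

$$E\left[e^{\lambda Y}\cos(\pi Y/b)\right]=0,\qquad E\left[e^{\lambda Y}\sin(\pi Y/b)\right]=0. \tag{5}$$

These two moment conditions involve none of the other factors, and neither $h$ nor $U$.

**THEOREM 3:** Let Assumptions B1 and B2 hold. Suppose $E(e^{2(\lambda_0+3\rho)|U|})<\infty$ and $M_U$ has no zero in $|s-z_0|\le3\rho$. Then, uniformly over $\mathcal P$, with probability tending to one $\widehat M_Y$ has exactly one zero $\widetilde z$ in $|s-z_0|<2\rho$, and $\widetilde z-z=O_p(n^{-1/2})$. Moreover,

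$$\sqrt n\,(\widetilde z-z)=-\frac{1}{M_Y'(z)\sqrt n}\sum_{l=1}^ne^{zY_l}+o_p(1).$$

Hence, in each fixed model, the real and imaginary parts of $\widetilde z$ are jointly asymptotically normal.

This is the exactly identified GMM estimator based on (5). Its precision depends strongly on the size of the factor. For normal $U$, the noise multiplies the asymptotic mean squared error by $\exp[\mathrm{Var}(U)|z|^2]$, so small or rare factors need very large samples.

## 4 The Cost of an Unknown Number of Factors

The tail condition in Theorem 3 is not a weakness of that particular estimator. Let $p_0=1/(1+e^{\lambda_0b_0})$ be the probability of the factor with root $z_0$. Throughout this section we assume $b_0\le B$ and $b_0^2p_0(1-p_0)<\sigma^2$, so that this factor lies in $\mathcal P$ with some variance to spare.

**THEOREM 4:** Suppose $U$ has a symmetric density $f$ satisfying $f(u+x)\le Ce^{\gamma|x|}f(u)$ for all $u$ and $x$, where $0<\gamma<2\lambda_0$. Then for every $\kappa'<\frac12b_0(\lambda_0-\gamma/2)$,

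$$\liminf_{n\to\infty}\ \inf_{\check z}\ \sup_{\mathcal P}\ \Pr\left(|\check z-z|>n^{-1/2}e^{\kappa'\ell_n}\right)\ge\frac12 .$$

The infimum is over all estimators, including those that know $f$.

The proof uses only models with finitely many factors, all with effect $b_0$. It adds about $\ell_n/2$ rare factors to the one being estimated. The chance that any of the added factors is switched on can be made as small as we like. A factor estimated at rate root n in the one factor model can therefore lose that rate under very mild contamination.

The upper and lower bounds meet. Let $R_n(\rho)$ be the infimum of the numbers $r$ for which some estimator satisfies $\sup_{\mathcal P}\Pr(|\check z-z|>r)\le1/3$.

**COROLLARY 2:** Let $U$ be Laplace or logistic with scale $1/\gamma$, or let $U$ be Student t and put $\gamma=0$. If $\gamma>2\lambda_0$, then $R_n(\rho)=O(n^{-1/2})$ for small $\rho$. If $\gamma<2\lambda_0$, then for small $\rho$

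$$\frac{b_0}{2}\left(\lambda_0-\frac\gamma2\right)\le\liminf_{n\to\infty}\frac{\log(\sqrt nR_n(\rho))}{\ell_n}\le\limsup_{n\to\infty}\frac{\log(\sqrt nR_n(\rho))}{\ell_n}\le\frac B2\left(\lambda_0+3\rho-\frac\gamma2\right).$$

When $B=b_0$ and $\rho\to0$, both bounds become the constant $\kappa$ in (2).

For example, take $B=b_0=1$ and $p_0=1/5$. With Laplace errors, root n is attainable if $\gamma>2\log4$ and unattainable if $\gamma<2\log4$. With Student t errors of any degrees of freedom, the local rate is $n^{-1/2}\,2^{(1+o(1))\ell_n}$.

## 5 Extension: Regression with Several Unobserved Binary Regressors

Let $X$ be a vector of observed covariates, and suppose

$$Y=h(X)+\sum_jb_j(X)\left[D_j-p_j(X)\right]+U,\qquad p_j(X)=\Pr(D_j=1\mid X).$$

**COROLLARY 3:** Suppose Assumptions A1 and A2 hold conditionally on $X=x$, and the distribution of $Y$ given $X=x$ is identified. Then $h(x)$, the number of factors at $x$, the pairs $(b_j(x),p_j(x))$ up to their order, and the distribution of $U$ given $X=x$ are identified.

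The unobserved regressors may thus be correlated with each other through $X$, and $U$ may be heteroskedastic in $X$. Matching the factors at one value of $x$ with those at another requires a further restriction, such as distinct effects that do not vary with $x$.

## 6 Conclusions

Under independence and a moment condition on their sum, one cross section identifies any number of asymmetric binary factors in symmetric noise. Given the bounds and separation in Section 3, each can be estimated at nearly the parametric rate. For the standard error distributions in Corollary 2, the parametric rate itself is available on one side of a tail threshold and not on the other.

We have not determined whether root n is attainable exactly at the threshold, or the exact constant for a factor whose effect is below the bound $B$. The number of factors and the distribution of $U$ are shown to be identified, but we have not studied their estimation.

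## 7 Appendix A: Proofs

**PROOF of Theorem 1:** *Step 1: the zeros of $M$.* For real $x$, Jensen's inequality gives $M_j(x)\ge1$ and $\prod_{j\le k}M_j(x)\le M(x)$. Hence $\sum_j[M_j(x)-1]<\infty$. For $|s|\le R$, using $E(V_j)=0$,

$$|M_j(s)-1|\le E\left(e^{R|V_j|}-1-R|V_j|\right)\le[M_j(R)-1]+[M_j(-R)-1].$$

So $\prod_jM_j$ converges absolutely and locally uniformly. It equals $M$ on the imaginary axis, and therefore everywhere. The zeros of $M$ are those of the $M_j$, with multiplicities added, and only finitely many $M_j$ have a zero in any bounded set. In particular, for $y>0$ the order of $M$ at $\lambda+iy$ is

$$\sum_{k=1,3,5,\dots}N(\lambda+iy/k). \tag{6}$$

*Step 2: $M$ determines $N$.* Suppose two collections of factors have the same $M$, but their root counts differ somewhere on the line $\operatorname{Re}s=\lambda$. Bounded sets contain finitely many roots, so there is a smallest $y>0$ at which the counts at $\lambda+iy$ differ. In (6), the terms with $k\ge3$ then agree and the term with $k=1$ does not. This contradicts the equality of the orders.

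*Step 3: removing $U$.* Let a second structure, marked by stars, satisfy A1 and give the same distribution of $Y$. Define the entire function

$$G(s)=A(s)A_*(-s)-A(-s)A_*(s),\qquad A(s)=e^{sh}M(s),\quad A_*(s)=e^{sh_*}M_*(s). \tag{7}$$

Equation (4) holds for $A_*$ at imaginary $s$. Substituting $M_Y=AM_U$ gives $M_U(it)G(it)=0$. Since $M_U(it)\ne0$ for small $t$, $G$ vanishes identically. Then $G'(0)=2(h-h_*)$ gives $h=h_*$, and so

$$M(s)M_*(-s)=M(-s)M_*(s). \tag{8}$$

The left side belongs to the collection made up of the $V_j$ and independent copies of the $-V_{*j}$. The right side belongs to its mirror image. Step 2 gives

$$N(z)+N_*(-\bar z)=N(-\bar z)+N_*(z),$$

which proves the first claim.

*Step 4.* Under A2, at most one of $N(z)$ and $N(-\bar z)$ is positive, and both are zero when $\operatorname{Re}z=0$. So $N(z)$ is the positive part of $N(z)-N(-\bar z)$, and (3) gives the factors. Finally, $M$ has no imaginary zeros, so $M_U(it)=M_Y(it)/A(it)$ identifies the distribution of $U$. ∎

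**PROOF of Corollary 1:** Take two structures with the same distribution of $Y$. Both have $h=E(Y)$. The odd cumulants of both errors vanish through order $2\cdot4^m-1$, so $V$ and $V_*$ have equal odd cumulants through that order.

Take $V$ and $V_*$ independent and put $W=V-V_*$. Its odd cumulants, and hence its odd moments, vanish through that order. Let $x_1,\dots,x_k$ be the distinct nonzero values of $|W|$, so $k\le4^m$. Then

$$\sum_{i=1}^kx_i^{2l-1}\left[\Pr(W=x_i)-\Pr(W=-x_i)\right]=0,\qquad l=1,\dots,k.$$

This Vandermonde system is nonsingular, so $W$ is symmetric. That is equation (8), and the rest of the preceding proof applies. ∎

**PROOF of Corollary 3:** Apply Theorem 1 to the conditional distribution of $Y$ given $X=x$. ∎

## 8 Appendix B: Asymptotic Theory

Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$ or on the member of $\mathcal P$.

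Let $\mathcal A$ be the set of functions $A(s)=e^{sh}M(s)$ allowed by B1. Since $|V_j|\le B$, we have $M_j(x)-1\le\mathrm{Var}(V_j)B^{-2}e^{B|x|}$ for real $x$. Therefore

$$|A(s)|\le\exp\left(Ce^{B|\operatorname{Re}s|}\right)\qquad\text{for all }A\in\mathcal A. \tag{9}$$

We use the following standard facts about harmonic measure (see Ransford 1995). Let $u$ be subharmonic near the closed strip $x_1\le\operatorname{Re}s\le x_2$ and bounded above on it. Let $s_0=x+iy$ be an interior point. Then

$$u(s_0)\le\int u\,d\omega, \tag{10}$$

where $\omega$ is a probability measure on the two edges with a positive continuous density. It moves with $s_0$ under vertical translation, and it gives the right edge mass $(x-x_1)/(x_2-x_1)$. Its density at $x_1+it$ is at most the half plane Poisson kernel $\pi^{-1}(x-x_1)/[(x-x_1)^2+(t-y)^2]$.

**LEMMA 1:** There is $c>0$ with the following properties.

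(i) For every $A\in\mathcal A$, there is a circle centered at $z_0$, with radius in $[3\rho/2,5\rho/2]$, on which $|A(s)A(-s)|\ge c$.

(ii) Under B2, $|A(s)A(-s)|\ge c|s-z|$ whenever $|s-z_0|\le5\rho/2$.

**PROOF:** Suppose one of the statements fails along a sequence. By (9) and Montel's theorem, along a subsequence $A(s)A(-s)$ converges locally uniformly to an entire function $F$ with $F(0)=1$.

For (i), some admissible circle avoids the zeros of $F$, which is a contradiction.

For (ii), we may also assume $z\to z_\infty$. The functions $A(s)A(-s)/(s-z)$ have no zeros in $|s-z_0|<3\rho$. They converge to $F(s)/(s-z_\infty)$, which is not identically zero. By Hurwitz's theorem the limit has no zeros in that disc, which is again a contradiction. ∎

**PROOF of Theorem 2:** Let $G$ be defined by (7), with $A$ the true function and $A_*=\widehat A$. Put $g=\max\{|G(s)|:|s-z_0|\le5\rho/2\}$.

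*Step 1: it suffices to bound $g$.* By (9) and Lemma 1, each of $|A(\pm s)|$ and $|\widehat A(\pm s)|$ lies between $c$ and $C$ on $\Gamma$. So the meromorphic function

$$\psi(s)=\frac{\widehat A(s)A(-s)}{\widehat A(-s)A(s)}=1-\frac{G(s)}{A(s)\widehat A(-s)}$$

satisfies $|\psi-1|\le Cg$ on $\Gamma$. If $Cg\le1/2$, then $\log\psi$ is single valued near $\Gamma$. The argument principle and integration by parts give

$$\widehat z-z=\frac1{2\pi i}\oint_\Gamma s\,\frac{\psi'(s)}{\psi(s)}\,ds=-\frac1{2\pi i}\oint_\Gamma\log\psi(s)\,ds .$$

Thus $|\widehat z-z|\le Cg$ whenever $g$ is small enough.

*Step 2: $M_UG$ is small on a segment.* Let $\|\cdot\|$ be the $L^2$ norm along $s=a+it$, $|t|\le T$. Put $e=\widehat M_Y-M_Y$ and $Z=\|e(s)\|+\|e(-s)\|$. Since $E(e^{\pm2aY})\le C$, we have $E(Z^2)\le CT/n$.

By (4) and (9), $Q_n(A)^{1/2}\le CZ$. Truncating the product and approximating the parameters by rationals shows that $A$ is a locally uniform limit of listed functions. Hence $Q_n(\widehat A)\le Q_n(A)+1/n$. Also $M_Y(s)\widehat A(-s)-M_Y(-s)\widehat A(s)=M_U(s)G(s)$. It follows that

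$$\|M_UG\|\le Q_n(\widehat A)^{1/2}+CZ\le CZ+n^{-1/2}. \tag{11}$$

For $T=1$, the right side is $O_p(n^{-1/2})$. For $T\to\infty$, Markov's inequality shows that with probability tending to one

$$\|M_UG\|^2\le T^2/n. \tag{12}$$

For parts (a) and (b), choose $t_0\in(0,1]$ such that $M_U(it)\ge1/2$ for $|t|\le t_0$. Let $\|\cdot\|_0$ be the $L^2$ norm on that segment of the imaginary axis, so $\|G\|_0\le2\|M_UG\|$. Put $R_0=1+|z_0|+3\rho$.

*Step 3: part (a).* Here $G$ is a linear combination of $d=2\cdot4^m$ exponentials $e^{w_ks}$, with real $|w_k|\le2H+2mB$. So it solves the differential equation $\prod_{k=1}^d(\partial_s-w_k)G=0$.

Consider all solutions of all such equations whose initial vector $(G(0),\dots,G^{(d-1)}(0))$ has unit length. They are nonzero entire functions that depend continuously on a parameter in a compact set. So $\|G\|_0$ is bounded below on this family, and $\max_{|s|\le R_0}|G|$ is bounded above. By homogeneity, $g\le C\|G\|_0=O_p(n^{-1/2})$.

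*Step 4: part (b).* Expansion in Legendre polynomials gives a constant $C_1>1$, depending only on $t_0$ and $R_0$, such that

$$\max_{|s|\le R_0}|P(s)|\le C_1^d\,\|P\|_0$$

for every polynomial $P$ of degree less than $d$.

Fix $R>2R_0$. By (9) and Cauchy's estimates, $G$ differs from its Taylor polynomial of degree $d-1$ by at most $C_R(R_0/R)^d$ on $|s|\le R_0$. Put $\varepsilon=2Tn^{-1/2}$, and take the least $d$ with $(R_0/R)^d\le\varepsilon$. On the event (12), $\|G\|_0\le\varepsilon$, so

$$g\le C_R'\,C_1^d\,\varepsilon\le C_R''\,\varepsilon^{\,1-\log C_1/\log(R/R_0)} .$$

Since $R$ is arbitrary, part (b) follows.

*Step 5: part (c).* We first show that

$$\int_{-T}^T\max\left(-\log|M_U(a+it)|,\,0\right)dt\le CT^{\beta+1}. \tag{13}$$

For $a=0$ this follows directly from the assumption on $M_U(it)$. For $a>0$, the function $v=\log\left(|M_U|/E(e^{a|U|})\right)$ is subharmonic and nonpositive on $|\operatorname{Re}s|\le a$. Apply (10) at the point $it$, and keep only the part of the right edge within height one of $t$:

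$$-C(1+|t|^\beta)\le v(it)\le c\int_{t-1}^{t+1}v(a+iy)\,dy .$$

Summing over integers $|t|\le T$ gives (13), since $\max(-\log|M_U|,0)\le-v$.

Now put $L=\log\log n$, so that $T=L^2$, and let $R=(L-\log L)/B$. We may assume that $G$ is not identically zero. Take $s_0=x+iy$ with $|s_0-z_0|\le5\rho/2$, so that $x-a\ge\rho/2$. Apply (10) to $u=\log|G|$ on the strip $a\le\operatorname{Re}s\le R$. Its boundary has three parts.

The right edge has mass

$$\theta=\frac{x-a}{R-a}=\frac{B(x-a)(1+o(1))}{L}.$$

On it, $u\le Ce^{BR}=C\ell_n$ by (9). So it contributes at most $C\ell_n/L=o(\ell_n)$.

The part of the left edge with $|t|>T$ has mass $O(1/T)$, and $u\le C$ there. So it contributes at most $o(1)$.

The remaining segment $I$ has mass $\omega(I)=1-\theta-O(L^{-2})$, and the density of $\omega$ on $I$ is at most $C$. Write $u=\log|M_UG|-\log|M_U|$. On the event (12), Jensen's inequality and (13) give

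$$\int_Iu\,d\omega\le\frac{\omega(I)}2\log\frac{CT^2}{n\,\omega(I)}+CT^{\beta+1}=-\frac{1-\theta}{2}\log n+o(\ell_n).$$

Adding the three parts, uniformly in $s_0$,

$$\log|G(s_0)|\le-\tfrac12\log n+\left[\tfrac12B(x-a)+o(1)\right]\ell_n .$$

Since $x\le\lambda_0+5\rho/2$, Step 1 gives part (c). ∎

**PROOF of Theorem 3:** Let $e=\widehat M_Y-M_Y$. On the circle $|s-z_0|=3\rho$ we have $E|e(s)|^2\le C/n$. By Cauchy's formula, $e$ and $e'$ are therefore $O_p(n^{-1/2})$ uniformly on $|s-z_0|\le2\rho$.

On this smaller disc, Lemma 1(ii), (9) and the assumption on $M_U$ give $|M_Y(s)|\ge c|s-z|$, and $z$ is a simple zero of $M_Y$. By Rouché's theorem, with probability tending to one $\widehat M_Y$ has exactly one zero $\widetilde z$ inside the disc. Then

$$c|\widetilde z-z|\le|M_Y(\widetilde z)|=|e(\widetilde z)|=O_p(n^{-1/2}).$$

Expanding around $z$ gives

$$0=M_Y(\widetilde z)+e(\widetilde z)=M_Y'(z)(\widetilde z-z)+e(z)+O_p(n^{-1}).$$

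Here $|M_Y'(z)|\ge c$, and $e(z)=n^{-1}\sum_le^{zY_l}$ is an average of independent terms with mean zero and finite variance. ∎

**PROOF of Theorem 4:** Write $b=b_0$ and $r=e^{-\lambda_0b}$. Fix $\eta\in(0,1/2)$, and a constant $\xi\ge4/r$ large enough that $b^2p_0(1-p_0)+b^2/\xi<\sigma^2$. Put

$$K=\left\lfloor\left(\tfrac12-\eta\right)\ell_n\right\rfloor,\qquad\tau=\frac{e^{-\gamma b(K+1)/2}}{\sqrt n\,\log n}.$$

Since $K\log K\le(\frac12-\eta)\log n$, for large $n$ we have

$$\tau\,(3\xi K)^{K+1}<(8e)^{-K}. \tag{14}$$

Define two polynomials of degree $K+1$:

$$S_0(y)=(1+ry)\prod_{i=1}^K\left(1+\frac{y}{\xi(K+i)}\right),\qquad S_1(y)=S_0(y)+\tau y^{K+1}.$$

*Step 1: $S_1$ has only negative real zeros.* Write $S_0(-x)=(1-rx)P(x)$, where $P(x)=\prod_i[1-x/(\xi(K+i))]$. For $k=0,\dots,K$, put $x_k=\xi(K+k+\frac12)\le3\xi K$. Then $P(x_k)$ has sign $(-1)^k$, and

$$|P(x_k)|=\prod_{i=1}^K\frac{|i-k-\frac12|}{K+i}\ge\frac{2^{-K}\,k!\,(K-k)!}{(2K)^K}\ge\frac{4^{-K}K!}{(2K)^K}\ge(8e)^{-K}.$$

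Also $1-rx_k\le-1$. By (14), $S_1(-x_k)$ has the same sign as $S_0(-x_k)$. So $S_1(-x)$ has a zero in each of the $K$ intervals $(x_{k-1},x_k)$.

For $0\le x\le2/r$ we have $1\ge P(x)\ge1-x/\xi\ge1/2$. By (14), $\tau(2/r)^{K+1}\le(6K)^{-(K+1)}$. So $S_1(-x)$ changes sign between $1/(2r)$ and $2/r$, which gives the remaining zero $x^*$. It satisfies

$$|1-rx^*|=\frac{\tau\,(x^*)^{K+1}}{P(x^*)} .$$

The right side is $o(1/K)$, so $(x^*)^{K+1}=(1+o(1))\,r^{-(K+1)}$. Consequently

$$|\log(rx^*)|\ge(1-o(1))\,\tau\,e^{\lambda_0b(K+1)}. \tag{15}$$

*Step 2: two models in $\mathcal P$.* For $\nu=0,1$, the ratio $S_\nu(y)/S_\nu(1)$ is the probability generating function of a sum $J_\nu$ of $K+1$ independent binary variables. A zero at $y=-x$ corresponds to probability $1/(1+x)$. Let model $\nu$ be

$$Y=bJ_\nu-bE(J_0)+U .$$

Model 0 has a factor with root $z_0$. Model 1 has a factor with root $z_1=b^{-1}\log x^*+i\pi/b$, and $z_1\to z_0$.

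In both models, the other $K$ factors have probabilities at most $1/(\xi K)$. Their total variance is therefore at most $b^2/\xi$, and the real parts of their zeros tend to infinity. The constant $h$ is zero in model 0 and $O(K\tau)$ in model 1. So both models lie in $\mathcal P$ for large $n$. By (15),

$$|z_1-z_0|=\frac{|\log(rx^*)|}{b}\ge n^{-1/2}\exp\left\{\left[\left(\tfrac12-\eta\right)b\left(\lambda_0-\frac\gamma2\right)-o(1)\right]\ell_n\right\}. \tag{16}$$

*Step 3: the two models cannot be distinguished.* Let $f_\nu$ be the density of $bJ_\nu+U$. By the definition of $S_1$,

$$f_1(y)=(1-w)f_0(y)+wf(y-(K+1)b),\qquad w=\tau/S_1(1)\le\tau .$$

Also $f_0\ge f/S_0(1)$, and $S_0(1)\le(1+r)e^{1/\xi}$. The assumption on $f$ now gives

$$\int\frac{(f_1-f_0)^2}{f_0}\,dy\le\tau^2\int\frac{f(y-(K+1)b)^2}{f_0(y)}\,dy\le C\tau^2e^{\gamma b(K+1)}=\frac{C}{n(\log n)^2}.$$

So the chi-squared distance between the two distributions of the sample is at most $[1+C/(n(\log n)^2)]^n-1$, which tends to zero. Their total variation distance therefore tends to zero as well.

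It follows that, in one of the two models, any estimator errs by at least $|z_1-z_0|/2$ with probability at least $\frac12-o(1)$. Taking $\eta$ small in (16) completes the proof. ∎

**PROOF of Corollary 2:** For the Laplace and logistic distributions, $M_U(s)$ equals $(1-s^2/\gamma^2)^{-1}$ and $(\pi s/\gamma)/\sin(\pi s/\gamma)$, respectively. Neither has a zero in $|\operatorname{Re}s|<\gamma$. So when $\gamma>2\lambda_0$, Theorem 3 applies for small $\rho$.

Now let $\gamma<2\lambda_0$. Both distributions have $|M_U(it)|\ge ce^{-t^2}$, and both have $E(e^{2a|U|})<\infty$ for $a<\gamma/2$. For $3\rho<\lambda_0-\gamma/2$, the upper bound follows from Theorem 2(c) by letting $a$ increase to $\gamma/2$. Their log densities are Lipschitz with constant $\gamma$, so Theorem 4 gives the lower bound.

A Student t variable is a normal scale mixture whose variance is at most two with positive probability. So $M_U(it)\ge ce^{-t^2}$, and Theorem 2(c) applies with $a=0$. The ratio $f(u+x)/f(u)$ is bounded by a polynomial in $|x|$, uniformly in $u$. Theorem 4 therefore applies with every sufficiently small $\gamma>0$, and letting $\gamma\to0$ gives the lower bound. ∎
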